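# High-Precision Planning in *RockSample* with a Long-Range Sensor Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational complexity of *RockSample*, the rover benchmark introduced together with heuristic search value iteration (HSVI). Fix a rational discount factor $\gamma\in[0.9,1)$ and a rational distance $d_0$ at which the sensor has half efficiency. The input is a map and a regret bound $\epsilon$ written in binary. If $d_0\ge 10$, which covers the customary setting $\gamma=0.95$, $d_0=20$, then finding an $\epsilon$-optimal first action is PSPACE-complete. If $d_0\le 1/2$, a fixed route is optimal, and comparing the optimal value with a threshold is NP-complete. The hardness results need exponentially small $\epsilon$: for any fixed $\gamma$ and $d_0$ as above, planning takes time polynomial in the map size and $1/\epsilon$.

## 1 INTRODUCTION

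*RockSample* [Smith and Simmons, 2004] is one of the standard tests for POMDP planners. A rover crosses an empty grid, inspects rocks with a noisy sensor, and samples those that look valuable. Since general POMDP planning is PSPACE-hard, it is natural to ask whether the benchmark shares this difficulty. We know of no earlier work on the question.

There are reasons to expect that it does not. The rover knows its position, its motion is deterministic, and there are no obstacles. The rocks are independent, and all have the same prior and the same reward. The usual reductions write a formula into the transition function or into a road network. Here, a reduction can only decide where the rocks lie.

We show that this is enough. For fixed $\gamma\in[0.9,1)$ and half-efficiency distance $d_0\ge10$, planning with $\epsilon$ given in binary is PSPACE-complete. When rocks are far apart, discounting makes an optimal rover go to a nearest one, so the layout can steer it. Ties give the rover choices. Two rocks close together make it consult its sensor and leave in a random direction, which acts as a universal quantifier. The rocks it leaves behind record what happened. The sensor's range is essential: for $d_0\le1/2$ the value threshold problem is in NP.

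These results have some limitations. Size is measured by the map, not by the exponentially larger state space. The reduction uses exponentially small $\epsilon$, which we show is unavoidable for fixed parameters unless P = PSPACE. We do not classify $1/2<d_0<10$.

We first describe how an optimal rover behaves, then build a map from a quantified formula, and finally derive the complexity results.

## 2 *ROCKSAMPLE* INTRODUCTION

A *map* consists of an $n\times n$ grid, a start cell, and $k$ rocks in distinct cells $r_1,\dots,r_k$. Each rock is independently good with probability $1/2$. We divide the usual rewards by 10. Time starts at 0, and each action takes one step.

- *North*, *South*, *East* and *West* move the rover one cell. Leaving through the east edge, the *exit*, pays 1 and ends the run.
- *Sample* pays 1 on a good rock and $-1$ on a bad rock. The rock is bad afterwards.
- *Check*$_i$ reports the type of rock $i$ with probability $\eta$, and otherwise reports a fair coin toss. As is customary [Ross et al., 2008], $\eta=2^{-e/d_0}$, where $e$ is the Euclidean distance to the rock.

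Only checks give information. Sampling an empty cell or walking into another edge has no effect. (Penalizing these actions would change nothing below.) Throughout, $\gamma\in[0.9,1)$ and $d_0>0$ are fixed rationals, and constants may depend on them.

A belief is a pair $(x,p)$, where $x$ is the rover's cell and $p_i$ is the probability that rock $i$ is good. The rocks remain independent. Rock $i$ is *live* if $p_i>0$ and *fresh* if $p_i=1/2$. We write $p^{i\leftarrow q}$ for $p$ with $p_i$ replaced by $q$. Unless stated otherwise, distance means Manhattan distance $d$. The distance to the exit is the distance to the last column.

Let $V$ and $Q$ be the optimal value and action-value functions. By an *optimal policy* we mean a deterministic function of the belief that maximizes $Q$. The rover can always exit, walk to another cell, or walk to a rock and check it before sampling. Hence

$$0<V\le\frac1{1-\gamma},\qquad V(x,p)\ge\gamma^{d(x,y)}V(y,p),\qquad V(x,p)\ge p_i\,\gamma^{d(x,r_i)+1}.\tag{1}$$

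In particular, an action that earns no positive reward and leaves the belief unchanged is never optimal.

The input is a map, with $n$ in unary, and $\epsilon\in(0,1)$ in binary. Let $b_0$ be the initial belief. We consider two tasks:

- *Planning:* output an action $a$ with $Q(b_0,a)\ge V(b_0)-\epsilon$.
- *Evaluation:* output a number within $\epsilon$ of $V(b_0)$.

HSVI($\epsilon$) performs both. We call a task PSPACE-complete if it can be done in polynomial space, and every language in PSPACE can be decided in polynomial time using calls to it.

## 3 OPTIMAL ROVER BEHAVIOR

The reduction transmits an exponentially small signal, so we need to rule out even rare deviations from the intended route. This section supplies the exact statements required.

### 3.1 THE VALUE OF A CHECK

Define $u(q)=\max\{\gamma q,\,2q-1\}$ and $S_d=\sum_{j=0}^{2d}\gamma^{-j}$.

**Lemma 1.** From $(x,p)$, any policy earns expected discounted reward at most $\gamma^{d}u(p_i)$ from rock $i$, where $d=d(x,r_i)$.

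*Proof.* Until the policy first checks or samples rock $i$, its history is independent of that rock's type. If it samples first, it does so at some time $t\ge d$, earns $\gamma^t(2p_i-1)$ in expectation, and can gain nothing more from the rock. If it checks first, it cannot sample before time $d+1$, so it earns at most $\gamma^{d+1}p_i$. ∎

**Lemma 2.** If rock $i$ is at distance $d$ and the sensor has efficiency $\eta$ for it, then

$$Q(x,p,\mathit{Check}_i)\le\bigl[\gamma+\eta\min\{1,(1-\gamma)S_d\}\bigr]\,V(x,p).$$

*Proof.* Write $V=V(x,p)$ and $I=p_iV(x,p^{i\leftarrow1})+(1-p_i)V(x,p^{i\leftarrow0})$. Telling the rover whether the reading was the truth or a coin toss can only help it. Thus $Q\le\gamma V+\gamma\eta(I-V)$. We bound $I-V$ in two ways.

The rover can imitate a policy meant for a known type of rock $i$. It invents the readings of that rock and replaces samples of it by ignored checks. This reproduces every reward except those from rock $i$, so

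$$V\ge V(x,p^{i\leftarrow0}),\qquad V\ge V(x,p^{i\leftarrow1})-\gamma^d.\tag{2}$$

With (1), this gives $I-V\le p_i\gamma^d\le V/\gamma$.

The rover can also walk to the rock, check it, and walk back. So $V\ge\gamma^{2d+1}I$, which gives $I-V\le(1-\gamma)S_dV/\gamma$. ∎

Let $\rho=\lceil 2d_0\log_2\frac1{1-\gamma}\rceil$. At distances above $\rho$ we have $\eta<(1-\gamma)^{\sqrt2}<(1-\gamma)/2$. Therefore

$$d(x,r_i)>\rho\quad\Longrightarrow\quad Q(x,p,\mathit{Check}_i)\le\tfrac{1+\gamma}2\,V(x,p),\tag{3}$$

and such a check is never optimal.

### 3.2 ISOLATED ROCKS

Let $\eta_1=2^{-1/d_0}$, the largest efficiency of a check made from another cell. Put $\mu=(1-\gamma)(1-\eta_1)/2$, and fix an integer $K>\rho$ such that

$$\sigma:=\frac{\gamma^{K-\rho}}{1-\gamma}<\gamma^{\rho+1}\mu .$$

Then $\gamma^K\le\sigma<\gamma/20$ and $\sigma<1-\gamma$. A rock is *isolated* if the exit and all other live rocks are at distance at least $K$ from it.

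**Lemma 3.** Suppose some fresh rock is at distance $\ell$ from $x$, and the exit is at distance at least $\ell+K$. Then an optimal policy from $(x,p)$ walks along a shortest path to a cell $y$, where it checks or samples a live rock $i$ with

$$d(y,r_i)\le\rho,\qquad d(x,r_i)<\ell+K.$$

If that rock is fresh and isolated, then $y=r_i$ and the action is *Check*$_i$.

*Proof.* Since $V>0$, the policy eventually checks, samples or exits. Suppose it first does so at cell $y$, after $t$ moves. Then $V(x,p)=\gamma^tV(y,p)$, so $t=d(x,y)$ by (1).

If $t\ge\ell+K-\rho$, then $V(x,p)\le\gamma^\ell\sigma<\gamma^{\ell+1}/2$, contrary to (1). So $t<\ell+K-\rho$, and the action is not the exit. Being optimal, it concerns a live rock $i$. We have $d(y,r_i)\le\rho$ by (3), and the first claim follows.

Now let rock $i$ be fresh and isolated, and put $d=d(y,r_i)$. Seen from $y$, all other sources of reward contribute at most $\sigma$. If $d=0$, sampling has value at most $\sigma<\gamma/2$, so it is not optimal.

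If $d>0$, a check produces a posterior $q=(1\pm\eta)/2$, with mean $1/2$ and $\eta\le\eta_1$. Then

$$u(q)=q-\min\{(1-\gamma)q,\,1-q\}\le q-\mu.$$

By Lemma 1 the check has value at most $\gamma^{d+1}(1/2-\mu)+\sigma<\gamma^{d+1}/2$. By (1), it is not optimal. ∎

To *hop* to a rock means to walk there by a shortest path, check it, and sample it if it is good. Afterwards the rock is no longer live. For a fresh rock, the expected discount incurred while standing on it is $\lambda=(\gamma+\gamma^2)/2$.

**Lemma 4.** In the setting of Lemma 3, suppose every live rock closer to $x$ than $\ell+K$ is fresh and isolated. Then, maximizing over those rocks,

$$V(x,p)=\max_i\ \gamma^{d(x,r_i)}\Bigl(\frac\gamma2+\lambda V(r_i,p^{i\leftarrow0})\Bigr).$$

*Proof.* Each term is the value of hopping to a rock and then acting optimally. By Lemma 3, an optimal policy walks to one of these rocks and checks it. If the rock is good, sampling is worth at least 1, and any other action is worth at most $\gamma+\sigma<1$. So the policy completes the hop. ∎

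We will place rocks on a lattice of spacing $L\ge K+10$ cells, and call $L$ cells one *unit*. Rocks at lattice points are *ordinary*. The only other rocks will lie 10 cells from an unoccupied lattice point, and the exit will be far away. Hence ordinary rocks are isolated.

An *$h$-walk* is a sequence of hops of exactly $h$ units, each ending at a fresh ordinary rock. For an integer $h\ge1$, define

$$\theta_h=\lambda\gamma^{hL}<\frac1{20},\qquad U_h=\frac{\gamma^{hL+1}}{2(1-\theta_h)}.$$

Thus $U_h=\gamma^{hL}(\gamma/2+\lambda U_h)$ is the value that an endless $h$-walk would have.

**Lemma 5.** Suppose that at $(x,p)$, and after every $h$-walk from it, the exit and all live rocks are at least $h+1$ units away, except for fresh ordinary rocks exactly $h$ units away. If the longest $h$-walk has $s$ hops, then

$$\tfrac12\theta_h^s\,U_h\le U_h-V(x,p)\le\theta_h^s\,U_h .$$

*Proof.* If $s=0$, then $0<V\le\gamma^{(h+1)L}/(1-\gamma)\le\gamma^{hL}\sigma\le U_h/2$. If $s>0$, Lemma 4 shows that $U_h-V$ equals $\theta_h$ times its minimum over the beliefs one hop later. Each of those has a longest walk of at most $s-1$ hops, with equality for at least one. Induction gives both bounds. ∎

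### 3.3 COINS

So far the rover's route does not depend on what it observes. We now make it do so.

A *coin* at a lattice point $P$ is a pair of fresh rocks $A=P+(0,10)$ and $B=P-(0,10)$, with offsets in cells. Its *entrance* is $P+(3L,0)$. Its *gates* are $A'=P+(-3L,L)$ and $B'=P+(-3L,-L)$.

In the *coin problem*, the rover starts at the entrance and is confined to the square of side $8L$ centered at $P$. It may check and sample only $A$ and $B$, and there is no exit. Arriving at $A'$ or $B'$ ends the run with payoff $\alpha$ or $\beta$, respectively, discounted by the arrival time. Let $\Phi(\alpha,\beta)$ be the optimal value. It is nondecreasing and symmetric. It is also convex, being a supremum of affine functions.

We do not solve the coin problem. We only need to know that the rover cannot avoid the worse gate for free.

**Lemma 6.** Let $d_0\ge10$. For every sufficiently large $L$ there is a $\kappa>0$ such that, whenever $0<c\le2$ and $\alpha,\beta\in[0,c]$,

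$$\kappa\delta\le\Phi(c,c)-\Phi(\alpha,\beta)\le\delta,\qquad\text{where }\delta=c-\min\{\alpha,\beta\}.$$

*Proof.* The upper bound holds because no policy loses more than $\delta$. For the lower bound, symmetry and monotonicity let us assume $(\alpha,\beta)=(c-\delta,c)$. By convexity it then suffices to show that $\Phi(c,c)-\Phi(0,c)\ge\kappa c$. Let $\pi$ be an optimal policy for payoffs $(0,c)$.

*Step 1: with positive probability, $\pi$ samples $B$ by time $3L+30$ while $p_B>1/2$.* Suppose not. Samples of $B$ up to that time then have nonpositive expected reward, so $B$ contributes at most $\gamma^{3L+31}/2$. By Lemma 1, $A$ contributes at most $\gamma^{3L+11}/2$. Hence

$$\Phi(0,c)\le\tfrac12\gamma^{3L+11}(1+\gamma^{20})+2\gamma^{7L}.\tag{4}$$

Consider instead the following policy. Walk to $P$ and check $A$, with efficiency $\eta\ge1/2$. Hop to $A$ if the reading is good and to $B$ otherwise, and then hop to the other rock.

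The first rock visited is good with probability $(2+\eta)/4\ge5/8$, and the probabilities for the two rocks sum to 1. If good, they are sampled by times $3L+12$ and $3L+34$, respectively. So

$$\Phi(0,c)\ge\tfrac12\gamma^{3L+11}\bigl(\tfrac54\gamma+\tfrac34\gamma^{23}\bigr).\tag{5}$$

Put $w=\gamma^{10}\in[1/3,1]$. The arithmetic-geometric mean inequality gives $1-\gamma^{20}\ge20(1-\gamma)w$. Therefore

$$\begin{aligned}\tfrac54\gamma+\tfrac34\gamma^{23}-1-\gamma^{20}&=\tfrac14(1-\gamma^{20})-\tfrac54(1-\gamma)-\tfrac34\gamma^{20}(1-\gamma^3)\\&\ge(1-\gamma)\bigl(5w-\tfrac54-\tfrac94w^2\bigr).\end{aligned}$$

The quadratic is concave and is positive at $w=1/3$ and $w=1$, so this difference is a positive constant. Thus (4) contradicts (5) for large $L$.

*Step 2: with positive probability, $\pi$ then samples $A$ within bounded time.* Take a history from Step 1. It contains a check before the sample, and hence at most $3L+29$ moves. Reaching $B$ by way of $A$ takes $3L+30$ moves, so $A$ has not been visited.

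The history contains at least $3L+10$ moves, and hence at most 20 checks. Each multiplies the odds of $A$ by at least $(1-\eta_1)/(1+\eta_1)$. So $p_A\ge q_0$ for a constant $q_0>0$ independent of $L$ and $c$.

After the sample, the remaining value is at least $\gamma^{21}q_0$. The gates contribute at most $2\gamma^{4L-10}$, which is less than half of this for large $L$. Fix $T$ with $\gamma^T<\gamma^{21}q_0/2$. Then $\pi$ must sample $A$ within the next $T$ steps with positive probability.

*Step 3: the gain from restoring $A'$.* We have found a positive-probability history of length at most $3L+31+T$ that leaves the rover at $A$ with neither rock live. There are finitely many action-observation sequences of that length or less. So the probability of this history, times its discount, is at least some $\kappa_0>0$ independent of $c$.

From there $\pi$ earns at most $\gamma^{4L+10}c$. Under payoffs $(c,c)$, follow $\pi$ except after this history, where we walk to $A'$ and earn $\gamma^{4L-10}c$. No other outcome loses value. This proves the claim with $\kappa=\kappa_0(\gamma^{4L-10}-\gamma^{4L+10})$. ∎

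**Lemma 7.** Suppose the rover is at the entrance $x$ of a coin whose square lies inside the grid. Suppose $A$ and $B$ are fresh, both gates hold fresh ordinary rocks, and the exit and all other live rocks are at least 7 units from $P$. Let $\alpha^-$ and $\alpha^+$ be the infimum and supremum of $V(A',p')$ over all $p'$ that agree with $p$ except at $A$ and $B$. Define $\beta^\pm$ likewise for $B'$. Then

$$\Phi(\alpha^-,\beta^-)\le V(x,p)\le\Phi(\alpha^+,\beta^+).$$

*Proof.* For the lower bound, follow an optimal coin policy, and act optimally after reaching a gate.

For the upper bound, we show that an optimal policy obeys the rules of the coin problem until it reaches a gate. Apply Lemma 3 at the entrance, with $\ell=3L+10$. Apply it again after each check or sample of $A$ or $B$. At such a moment the rover is within $\rho+10$ of $P$, so the rock at $A'$ gives $\ell\le4L+\rho+10$.

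In both cases the exit and all live rocks other than $A,B,A',B'$ are at distance at least $\ell+K$. So the next check or sample either concerns $A$ or $B$ and occurs within $\rho+10$ of $P$, or occurs on a gate. The shortest paths between these cells stay inside the square. On reaching a gate, the remaining value is at most $\alpha^+$ or $\beta^+$. ∎

## 4 THE MAP OF A FORMULA

In this section $d_0\ge10$, and $L$ and $\kappa$ are constants given by Lemma 6. Coordinates are in units. Consider a formula

$$\exists z_1\,\forall z_2\,\exists z_3\cdots\forall z_m\ \ \psi,$$

where $m$ is even and $\psi$ is a disjunction of $J$ terms. Each term is a conjunction of literals on distinct variables.

The rover will assign the variables by sweeping $m$ rows. It will then look for a satisfied term by descending one of $J$ columns.

### 4.1 LAYOUT

Let $X=60(J+1)$. Row $i$ lies along $y=30i$, and column $j$ along $x=60j$. Odd rows will be traversed eastward and even rows westward. We place the following rocks.

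1. *Rungs.* Row $i$ has a pair of rocks at $(x,30i\pm1)$ for each $x=3,6,\dots,X-3$. In even rows, the rung at $X-3$ is replaced by a coin at $(X-3,30i)$.
2. *Posts.* There are single rocks at $(0,30i)$ and $(X,30i)$ for $1\le i\le m$, and at $(0,30(m+1))$. The post at $(0,30)$ is replaced by a rung. The rover starts at $(0,30)$, between the two rocks of that rung.
3. *Bridges.* If $z_i$ does not occur in term $j$, there is a rock at $(60j,30i+6)$.
4. *Diamonds.* If $z_i$ occurs in term $j$, the rungs of row $i$ at $60j-3$, $60j$ and $60j+3$ are replaced by two rocks at $(60j,30i\pm6)$. We may also delete the rung 30 units before the diamond in the direction of travel. Section 4.2 says when.
5. *Spine and tails.* There are rocks at $(30t,\,30(m+1)+6)$ for $0\le t\le2J$. Each column $j$ also has rocks at $(60j,\,30i+6)$ for $-M<i\le0$. The tail length $M$ is chosen later.

The west edge of the grid is $x=0$. The other edges are at least 60 units from every rock.

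```
                *                     *
 --o  o--o             o--o  o--o  o--o  o--
   |  |  |             |  |  |  |  |  |  |
   o--o  o--.       .--o  o--o  o--o  o--o
            '---o---'
             diamond                bridge
```

Figure 1: One of the two routes along a row (not to scale). Rocks marked `*` stay live.

### 4.2 ASSIGNING THE VARIABLES

Suppose the rover always hops to a nearest live rock, except that at the entrance of a coin it passes to one of the gates and clears the rock there. Fig. 2 lists every hop up to the spine.

| From | To | Length | Lower bound for all others |
|---|---|---|---|
| start | either rock of the first rung | 1 | 4 |
| first post of a later odd row | either rock of the first rung | 4 | 7 |
| first rock visited in a rung | its partner | 2 | 3 |
| second rock of a rung | same side of the next rung | 3 | 4 |
| second rock, before a deleted rung | same side of the next rung | 6 | 8 |
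| second rock, before a diamond | same side of the diamond | 11 | 12 |
| diamond rock | same side of the next rung | 11 | 12 |
| second rock of the last rung | last post of the row | 4 | 18 |
| last post of a row | the post above it | 30 | 32 |
| post at $(0,30(m+1))$ | west end of the spine | 6 | 36 |

Figure 2: Hops before the spine. The last column bounds the distance to every other live ordinary rock and to every coin center.

To verify the table, note that all earlier rungs and posts have been cleared. Rocks of different rows are at least 18 units apart, and the spine and tails are at least that far from every row. A bridge is at least 5 units from any rung rock. A coin center is 4 units from its gates. The remaining entries are read directly from the coordinates.

In each line the margin is at least one unit, hence at least $L-10\ge K$ cells even for coin rocks. So Lemma 4 applies, with exactly the listed destinations, whatever the probabilities of the rocks in earlier coins. The first post of an even row is the entrance of a coin whose gates form the next rung, and Lemma 7 applies there.

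Each row thus has two routes, which are mirror images. Let $z_i$ be true if the rover arrives on the lower side of the rung that follows the row's first rung or coin. In an odd row the rover chooses $z_i$. In particular, $z_1$ is true if its first hop is north. In an even row the gate determines $z_i$.

Every rung switches the rover's side, and a diamond preserves it. Deleting one rung therefore reverses the side taken at all later diamonds of the row. Going through the diamonds in travel order, we choose the optional deletions so that *the rover takes the lower rock exactly when $z_i$ satisfies its literal in term $j$.*

When the rover reaches the spine, the rocks $(60j,30i+6)$, $1\le i\le m$, are consequently all fresh if and only if term $j$ is satisfied.

### 4.3 TESTING THE ASSIGNMENT

Join two of the spine, tail and $(60j,30i+6)$ positions when they are 30 units apart. The result is a comb whose teeth are the columns. Positions that are not joined are at least 60 units apart, and all coins are at least 57 units from the comb.

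The only other live rocks are lower diamond rocks. One at $(60j,30i-6)$ is closer than 31 units to just two comb positions: $(60j,30i+6)$ and the one below it. But if the lower rock is live, the upper rock has been cleared, and a 30-walk from the spine reaches neither position.

Lemma 5 therefore applies at the west end of the spine, with $h=30$. If some term is satisfied, a walk can descend its column and tail, so $s\ge M$. Otherwise every column is broken, and $s\le2J+m$. Writing $\theta=\theta_{30}$ and $U=U_{30}$, we obtain

$$\begin{aligned}0\le U-V&\le\theta^MU&&\text{if }\psi\text{ is satisfied},\\ U-V&\ge\tfrac12\theta^{2J+m}U&&\text{otherwise.}\end{aligned}\tag{6}$$

### 4.4 BACKING UP THE RESULT

Divide the route to the spine into *stages*. A stage is either a hop from fig. 2 or the passage of a coin, including the clearing of one gate rock. All routes have the same number $N=O(mJ)$ of stages, with the same sequence of types and hop lengths. The number $N$ does not depend on $M$.

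A *stage-$t$ belief* is one reached after $t$ stages of some route, except that rocks in coins already passed may have arbitrary probabilities. It fixes a prefix of the variables. Call it *winning* if the remaining quantified formula is true, and *losing* otherwise.

Define reference values by $W_N=U$ and, with $c_t=\gamma/2+\lambda W_{t+1}$,

$$W_t=\begin{cases}\gamma^{hL}c_t&\text{if the next stage is a hop of }h\text{ units},\\ \Phi(c_t,c_t)&\text{if it is a coin.}\end{cases}$$

Since $\gamma^L<1/20$, induction gives $W_t\le1$ and $0<c_t\le2$. The *deficit* of a stage-$t$ belief is $W_t-V$. Put $\nu=\lambda\min\{\kappa,\gamma^{30L}\}$.

**Lemma 8.** The deficit of a winning stage-$t$ belief lies in $[0,\theta^MU]$. The deficit of a losing one is at least $\frac12\nu^{N-t}\theta^{2J+m}U$.

*Proof.* We use downward induction on $t$. The case $t=N$ is (6).

At a hop of $h\le30$ units, Lemma 4 says that the deficit is $\lambda\gamma^{hL}\in[\nu,1]$ times the smallest deficit of a successor. The belief is winning exactly when some successor is. Both claims follow.

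At a coin, Lemma 4 with $\ell=0$ says that the value on arrival at a gate is $c_t$ minus $\lambda$ times the deficit of the resulting stage-$(t+1)$ belief. So the numbers $\alpha^\pm,\beta^\pm$ of Lemma 7 lie in $[0,c_t]$. Lemmas 6 and 7 give

$$\kappa\bigl(c_t-\min\{\alpha^+,\beta^+\}\bigr)\le W_t-V\le c_t-\min\{\alpha^-,\beta^-\}.$$

The left side is nonnegative. If the belief is winning, both gates lead to winning beliefs, and the right side is at most $\theta^MU$. If it is losing, one gate leads only to losing beliefs, and the left side is at least $\kappa\lambda\ge\nu$ times the bound for stage $t+1$. ∎

Choose $M=O(mJ)$ so that $\theta^M\le\frac14\nu^N\theta^{2J+m}$. At any stage, a winning belief is then worth more than a losing one by at least

$$g=\tfrac14\nu^N\theta^{2J+m}U=2^{-O(mJ)}.\tag{7}$$

The map has $n=O(mJ)$ and can be built in polynomial time.

## 5 THEORETICAL RESULTS

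**Theorem 1.** Fix rationals $\gamma\in[0.9,1)$ and $d_0>0$. Planning and evaluation can be done in time polynomial in $n$ and $1/\epsilon$, using space polynomial in $n$ and $\log(1/\epsilon)$.

*Proof.* By (3), we lose nothing by forbidding checks at distance above $\rho$. This leaves at most $5+(2\rho+1)^2$ actions in each cell.

Truncate at a depth $T=O(1+\log(1/\epsilon))$ with $\gamma^T/(1-\gamma)\le\epsilon/4$. Round each efficiency to a dyadic rational within $\epsilon(1-\gamma)/(8T)$. By coupling the two sensors, rounding changes the $T$-step value of any policy by at most $\epsilon/4$.

Now evaluate the action-observation tree depth first, in exact arithmetic. It has constant branching and hence polynomially many nodes in $1/\epsilon$. The probability of a history is a product over the $k\le n^2$ rocks. Node values weighted by these probabilities have a common denominator of bit length polynomial in $n$ and $T$, which gives the space bound. The resulting $Q$-values at the root are accurate to $\epsilon/2$, and this suffices for both tasks. ∎

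**Theorem 2.** Fix rationals $\gamma\in[0.9,1)$ and $d_0\ge10$. With $n$ in unary and $\epsilon$ in binary, planning and evaluation in *RockSample* are PSPACE-complete. The reduction makes one call to planning or two calls to evaluation.

*Proof.* Theorem 1 gives the space bound.

Truth of quantified Boolean formulas with a matrix in conjunctive normal form is PSPACE-complete [Stockmeyer and Meyer, 1973]. Since PSPACE is closed under complement, the same holds for disjunctive normal form. Given an input to a PSPACE language, we can therefore compute two such formulas $F$ and $F'$ on disjoint variables, with $F$ true exactly on yes-inputs and $F'$ true exactly on no-inputs.

Take the quantifier prefix consisting of $\exists z_1$, then the prefix of $F$, then that of $F'$. Let $\psi$ consist of the terms of $F$, each conjoined with $z_1$, and the terms of $F'$, each conjoined with $\neg z_1$. Add dummy variables to obtain the form in Section 4, and build the map. Exactly one value of $z_1$ is winning, and it is *true* exactly on yes-inputs.

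Let $v_+$ and $v_-$ be the values on arrival at the north and south rocks of the first rung. Both are at least $\gamma/2$. By (7) they differ by at least $\lambda g$, and $v_+>v_-$ exactly on yes-inputs. Applying Lemma 4 at the start cell and its neighbors gives

$$\begin{aligned}V(b_0)&=\gamma^L\max\{v_+,v_-\},\\ Q(b_0,\mathit{North})&=\gamma^L\max\{v_+,\gamma^2v_-\},\\ Q(b_0,\mathit{South})&=\gamma^L\max\{v_-,\gamma^2v_+\},\\ Q(b_0,\mathit{East})&=\gamma^2V(b_0).\end{aligned}$$

*West* and *Sample* have value $\gamma V(b_0)$, and (3) applies to every check.

So for a computable $\epsilon=2^{-O(mJ)}$, one action beats all the others by at least $3\epsilon$. It is *North* on yes-inputs and *South* on no-inputs. One call to planning decides the input. So does evaluating the two maps whose start cells are one step north and one step south. ∎

**Theorem 3.** Fix rationals $\gamma\in[0.9,1)$ and $0<d_0\le1/2$. On every map, the optimal value is attained by hopping through a fixed list of rocks and then exiting. Deciding whether $V(b_0)$ is at least a given rational is NP-complete.

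*Proof.* We first show that $\eta S_d<1$ at every distance $d\ge1$. For $d=1$ we have $\eta\le1/4$ and $S_1<4$. In general $\eta\le4^{-d/\sqrt2}$. For $d=2$ this is below $1/7$, while $S_2<7$. Each further increase in $d$ more than halves the bound on $\eta$, while $S_{d+1}=1+\gamma^{-1}+\gamma^{-2}S_d\le2S_d$. By Lemma 2, a check can be optimal only on the rock's own cell.

Sampling a fresh rock has value $\gamma V(x,p^{i\leftarrow0})$, so by (2) it is not optimal.

After a good reading, sampling at once is optimal. To see this, take a policy that first samples the rock at a random time $\tau\le\infty$. Move that sample to the front, inventing any intervening readings of the rock. On each run this gains $1-\gamma^\tau$. It delays the earlier rewards by one step, which loses at most $(1-\gamma)\sum_{t<\tau}\gamma^t=1-\gamma^\tau$.

It follows that, when all live rocks are fresh,

$$V(x,p)=\max\Bigl\{\gamma^{d(x,\text{exit})},\ \max_{i\text{ fresh}}\gamma^{d(x,r_i)}\bigl(\tfrac\gamma2+\lambda V(r_i,p^{i\leftarrow0})\bigr)\Bigr\}.$$

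Unrolling this recursion gives an optimal list. The value of a list is a rational computable in polynomial time, so the problem is in NP.

For hardness, we use the NP-completeness of the Hamilton circuit problem for finite induced subgraphs of the square lattice [Itai et al., 1982]. Let $G$ be such a graph, connected and with $k\ge3$ vertices. Let $a$ be the leftmost vertex of its top row. Then $a$ has degree at most 2, so any Hamilton circuit uses the edge to its right neighbor $a'$. We may assume that $a'$ belongs to $G$.

Scale the lattice to units of $L=K+10$ cells, and put the exit far away. Start the rover at $a$. Put rocks on the other vertices and on the lattice point directly above $a'$. That last rock is adjacent only to $a'$, so a 1-walk with $k$ hops exists exactly when $G$ has a Hamilton circuit. By Lemma 5 and $\theta_1<1/2$, this holds exactly when $V(b_0)\ge(1-\theta_1^k)U_1$. ∎

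## 6 RELATED WORK

The closest result that we know is the PSPACE-completeness of the stochastic Canadian traveler problem with independent edges [Fried et al., 2013], a problem going back to [Papadimitriou and Yannakakis, 1991]. As in *RockSample*, an agent that knows its position explores a world of independent hidden bits. That reduction is free to choose the graph, the edge costs and the blocking probabilities. *RockSample* offers none of these choices. Nothing ever blocks the rover, so even the random branching has to arise from its own interest in using the sensor.

Other relevant work comes from two areas. The first is the complexity of POMDPs. [Papadimitriou and Tsitsiklis, 1987] proved PSPACE-completeness for finite horizons, and we follow them in letting chance play the universal quantifier. [Mundhenk et al., 2000] treat compactly represented models, and [Madani et al., 2003] prove undecidability for infinite horizons. Hardness is also known for restricted classes such as revealing POMDPs [Bovy et al., 2026]. These reductions design the transition and observation functions, so they do not apply to a benchmark whose rules are fixed. On the algorithmic side, the update bound of [Smith and Simmons, 2004] specializes to $(k+5)^{O(\log(1/\epsilon))}$ on *RockSample*. Theorem 1 replaces the growing number of actions by a constant.

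The second area is geometric routing. [Blum et al., 2007] give a constant-factor approximation for the discounted-reward traveling salesman problem, which closely resembles the recursion in Theorem 3. Our rows adapt the chains with two traversal modes in [Papadimitriou, 1977]. The idea that a nearest-neighbor tour can carry out a computation appears in [Kindervater et al., 1989].

## 7 CONCLUSION

With its customary parameters, and with $\epsilon$ in binary, *RockSample* is PSPACE-complete. With a sensor of sufficiently short range, it becomes an NP-complete routing problem. The proof also gives planners a pruning rule that holds on every map: a check with efficiency below $1-\gamma$ is never optimal.

Three questions remain. First, we do not know where between $d_0=1/2$ and $d_0=10$ the problem becomes PSPACE-hard. Second, if $\gamma$ is part of the input, PSPACE-hardness might already hold for inverse-polynomial $\epsilon$. Our construction cannot show this, because it relies on heavy discounting between rocks. Finally, we do not know whether exact comparison of $V(b_0)$ with a rational is decidable for the long-range sensor.
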